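\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax near-optimality bounds for Stieltjes matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vec{A}$ be Hermitian with spectrum in a known interval $[\ell,L]\subset(0,\infty)$, let $\kappa=L/\ell$, and let $f(z)$ or $f(z)/z$ be Stieltjes.
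Chen and Persson showed that the worst-case ratio of the Lanczos error for $f(\vec{A})\vec{b}$ to the error of the best Krylov approximation is about $\frac12\kappa^{1/2}$, in both the Euclidean norm and the $\vec{A}$-norm.
We ask how much of this factor a different algorithm can recover.
With no additional matrix-vector products, bordering the Lanczos matrix by a mean of its two Gauss--Radau pivots lowers the ratio to at most $(1+\gamma^2\kappa)^{1/2}$ in the Euclidean norm and $(1+\gamma^2\kappa^{1/2})^{1/2}$ in the $\vec{A}$-norm, where $\gamma=(\sqrt2-1)/2$.
As $\kappa\to\infty$, no deterministic algorithm with the same number of products has a smaller constant than $\gamma$.
For deterministic algorithms with any fixed number $d$ of extra products, we also find the optimal exponent of $\kappa$ in every $\vec{A}^\alpha$-norm.
The Lanczos method attains it if and only if $\alpha\le1/2$.
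Over all norms induced by a continuous positive function of $\vec{A}$ chosen independently of $f$, the smallest worst-case ratio has order $\kappa^{1/(8d+8)}$.
\end{abstract}

\section{Introduction}

Let $\vec{A}\in\CC^{n\times n}$ be Hermitian positive definite, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\vec{w}_i$, and let $\vec{b}\in\CC^n$ be a unit vector.
Linear systems ($f(z)=1/z$), Gaussian sampling ($f(z)=z^{\pm1/2}$), and many other problems \cite{Hig08} call for the vector
\[
f(\vec{A})\vec{b}=\sum_{i=1}^n f(\lambda_i)\vec{w}_i\vec{w}_i^*\vec{b}.
\]
When $\vec{A}$ is large, the standard tool is the Lanczos method for matrix functions (Lanczos-FA).
From $m$ products with $\vec{A}$, the Lanczos algorithm builds an orthonormal basis $\vec{V}$ of
$\Kry_m:=\operatorname{span}\{\vec{b},\vec{A}\vec{b},\dots,\vec{A}^{m-1}\vec{b}\}$ satisfying
\[
\vec{A}\vec{V}=\vec{V}\vec{T}+\beta\vec{v}_{m+1}\vec{e}_m^\T,\qquad \vec{V}\vec{e}_1=\vec{b}.
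\]
Here $\vec{T}$ is an $m\times m$ Jacobi matrix (real symmetric tridiagonal with positive off-diagonal entries), $\beta\ge0$, and $\vec{v}_{m+1}$ is a unit vector orthogonal to $\Kry_m$.
Lanczos-FA returns $\vec{f}_m:=\vec{V}f(\vec{T})\vec{e}_1$.

A recent line of work \cite{ACGMM24,Sch25,CP26} explains the success of this method by comparing $\vec{f}_m$ with the best approximation to $f(\vec{A})\vec{b}$ from $\Kry_m$.
That benchmark is generally not determined by the $m$ products.
A gap between the two may therefore reflect a weakness of Lanczos-FA, or it may reflect information that no algorithm has.
The purpose of this paper is to separate these two causes.

\subsection{Near-optimality of Lanczos-FA and of other methods}

A function $f$ is \emph{Stieltjes} if $f(z)=\int_0^\infty(z+t)^{-1}\dd\mu(t)$ for a positive measure $\mu$ on $[0,\infty)$ with $\int(1+t)^{-1}\dd\mu(t)<\infty$.
Let $\mathcal{S}$ be the set of $f$ such that $f(z)$ or $f(z)/z$ is Stieltjes.
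It contains $z^p$ for $-1\le p<1$, as well as $\log(1+z)$.

Fix $0<\ell<L$ and put $\kappa:=L/\ell$.
We call $(\vec{A},\vec{b})$ \emph{admissible} if the spectrum of $\vec{A}$ lies in $[\ell,L]$; the dimension is arbitrary.
A continuous function $\nu:[\ell,L]\to(0,\infty)$ induces the norm $\|\vec{x}\|_\nu:=(\vec{x}^*\nu(\vec{A})\vec{x})^{1/2}$.
The \emph{optimality ratio} of an approximation $\vec{x}$ is
\[
C_\nu(\vec{x}):=\frac{\|f(\vec{A})\vec{b}-\vec{x}\|_\nu}{\min_{\vec{y}\in\Kry_m}\|f(\vec{A})\vec{b}-\vec{y}\|_\nu},
\]
with $0/0:=1$.
Schweitzer \cite{Sch25} proved that $C_1(\vec{f}_m)\le1+\kappa^2$ for $f\in\mathcal{S}$.
Chen and Persson then found the exact worst case, in terms of
\[
\psi(R):=\tfrac12\big(R^{1/2}+R^{-1/2}\big).
\]

\begin{theorem*}[{\cite[Theorems 1 and 2]{CP26}}]
For $m\ge1$ and $\alpha\in\R$, the supremum of $C_{z^\alpha}(\vec{f}_m)$ over $f\in\mathcal{S}$ and admissible $(\vec{A},\vec{b})$ equals $\psi(\kappa^{\max\{\alpha,1-\alpha\}})$.
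\end{theorem*}

This settles the worst case of one algorithm, and we ask the same question of all algorithms.
A \emph{$q$-product algorithm} is a deterministic procedure that is given $f,\nu,m,\ell,L$ and $\vec{b}$, adaptively requests the products of $\vec{A}$ with $q$ vectors of its choice, and returns a vector $\vec{x}\in\CC^n$.
Neither the queries nor the output need lie in a Krylov subspace, and all other computation is free.
For $d\ge0$, define
\[
C^\star_{m,d}(\nu):=\sup_{f\in\mathcal{S}}\ \inf_{\substack{(m+d)\text{-product}\\ \text{algorithms}}}\ \sup_{\text{admissible }(\vec{A},\vec{b})}C_\nu(\vec{x}).
\]
The case $d=0$ is the budget of Lanczos-FA.

\subsection{Our results}

We begin with an explicit method for the Euclidean norm and the $\vec{A}$-norm.
Suppose $\beta>0$, since otherwise $\vec{f}_m$ is exact, and put $\vec{c}:=\beta\vec{e}_m$.
The next Lanczos matrix is known except for its last diagonal entry.
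We parametrize that entry by the last Cholesky pivot $a$:
\[
\vec{J}(a):=\begin{bmatrix}\vec{T}&\vec{c}\\ \vec{c}^\T&a+\vec{c}^\T\vec{T}^{-1}\vec{c}\end{bmatrix},
\qquad
\chi(z):=z+\vec{c}^\T\big((\vec{T}-z\vec{I})^{-1}-\vec{T}^{-1}\big)\vec{c}.
\]
The choice $a=\chi(z)$ makes $z$ an eigenvalue of $\vec{J}(a)$.
Thus $a_-:=\chi(\ell)$ and $a_+:=\chi(L)$ give the two Gauss--Radau matrices \cite{Gol73,GM09}.
For $\alpha\in\{0,1\}$, define
\begin{equation}\label{eq:method}
\hat a:=\begin{cases}\frac12(a_-+a_+)&\alpha=0,\\[2pt] \sqrt{a_-a_+}&\alpha=1,\end{cases}
\qquad
\vec{x}_m^{(\alpha)}:=\vec{V}\begin{bmatrix}\vec{I}&\alpha\vec{T}^{-1}\vec{c}\end{bmatrix}f\big(\vec{J}(\hat a)\big)\vec{e}_1\in\Kry_m .
\end{equation}
This requires three tridiagonal solves and one function of a matrix of size $m+1$, but no further product with $\vec{A}$.

\begin{theorem}\label{thm:upper}
Let $\gamma:=(\sqrt2-1)/2$.
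For any $f\in\mathcal{S}$, admissible $(\vec{A},\vec{b})$, and $m\ge1$,
\begin{align*}
\|f(\vec{A})\vec{b}-\vec{x}_m^{(0)}\|_2&\le\sqrt{1+\gamma^2\kappa}\ \min_{\vec{y}\in\Kry_m}\|f(\vec{A})\vec{b}-\vec{y}\|_2,\\
\|f(\vec{A})\vec{b}-\vec{x}_m^{(1)}\|_{\vec{A}}&\le\sqrt{1+\gamma^2\kappa^{1/2}}\ \min_{\vec{y}\in\Kry_m}\|f(\vec{A})\vec{b}-\vec{y}\|_{\vec{A}}.
\end{align*}
\end{theorem}

For large $\kappa$, this improves on the sharp constant of Lanczos-FA by a factor $1+\sqrt2$ in the Euclidean norm, and it halves the exponent in the $\vec{A}$-norm.
At $\kappa=10^8$, for example, the worst-case $\vec{A}$-norm ratio falls from about $5000$ to less than $21$.
Our second result shows that there is nothing further to gain.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $\alpha\in\{0,1\}$.
\begin{enumerate}
\item Fix Lanczos data $(\vec{T},\beta)$, with $\beta>0$, produced by some admissible pair.
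Consider all rules that return $\vec{V}\vec{h}$ with $\vec{h}$ determined by $f,\vec{T},\beta,\ell,L$.
Among them, $\vec{x}_m^{(\alpha)}$ minimizes the supremum of $C_{z^\alpha}$ over $f\in\mathcal{S}$ and the admissible pairs that produce these data.
\item As $\kappa\to\infty$, uniformly in $m$,
\[
C^\star_{m,0}(1)=(\gamma+o(1))\,\kappa^{1/2},\qquad C^\star_{m,0}(z)=(\gamma+o(1))\,\kappa^{1/4}.
\]
\end{enumerate}
\end{theorem}

Next we determine the optimal exponent for every $\vec{A}^\alpha$-norm and every fixed number of extra products.
Below, $c_d$ denotes a positive constant that depends only on $d$.

\begin{theorem}\label{thm:powers}
For $d\ge0$ and $\alpha\in\R$, let
\[
E_d(\alpha):=\max\Big\{1-\alpha,\ \ \alpha-2d-1,\ \ \max_{j=1,\dots,2d+1}\frac{1-(\alpha-j)^2}{2}\Big\}.
\]
For every $m\ge1$, we have $C^\star_{m,d}(z^\alpha)\le\psi(\kappa^{E_d(\alpha)})$, and this bound is met by an algorithm whose output lies in $\Kry_m$.
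If $\kappa\ge32$, then $C^\star_{m,d}(z^\alpha)\ge c_d\,(\kappa/2)^{E_d(\alpha)/2}$.
\end{theorem}

\begin{table}
\centering
\begin{tabular}{l|ccccc}
$\alpha$&$0$&$1/2$&$1$&$3/2$&$2$\\ \hline
Lanczos-FA \cite{CP26}&$1/2$&$1/4$&$1/2$&$3/4$&$1$\\
best algorithm, $d=0$&$1/2$&$1/4$&$1/4$&$1/4$&$1/2$\\
best algorithm, fixed $d\ge1$&$1/2$&$1/4$&$1/4$&$3/16$&$1/4$
\end{tabular}
\caption{Exponent of $\kappa$ in the worst-case optimality ratio for the $\vec{A}^\alpha$-norm.}
\label{tab:exponents}
\end{table}

Some values appear in \cref{tab:exponents}.
We have $E_d(\alpha)=\max\{\alpha,1-\alpha\}$ exactly when $\alpha\le1/2$, so these are the $\vec{A}^\alpha$-norms in which Lanczos-FA has the optimal exponent.
For $d=0$, the most favorable powers are $\alpha=2-\sqrt2$ and $\alpha=\sqrt2$, where the optimal ratio has order $\kappa^{(\sqrt2-1)/2}$.

Chen and Persson raise the possibility of removing the condition number by a change of norm, and rule it out for Lanczos-FA in the $\vec{A}^\alpha$-norms.
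Our last result lets both the norm and the algorithm vary.\footnote{The norm is fixed before $f$. This is necessary: for $f(z)=1/(z+t)$, Lanczos-FA is exactly optimal when $\nu(z)=z+t$.}

\begin{theorem}\label{thm:norms}
Let $m\ge1$ and $d\ge0$.
There is a polynomial $\nu_\star$ of degree $2d+2$, depending only on $d,\ell,L$, such that $C^\star_{m,d}(\nu_\star)\le\psi(\kappa^{1/(4d+4)})\le\kappa^{1/(8d+8)}$.
If $\kappa\ge2^{2d+3}$, then $C^\star_{m,d}(\nu)\ge c_d\,\kappa^{1/(8d+8)}$ for every continuous $\nu:[\ell,L]\to(0,\infty)$.
\end{theorem}

We prove the upper bounds in \cref{sec:upper} and the lower bounds in \cref{sec:lower}.
All of our results assume exact arithmetic, and we do not treat randomized algorithms.
Unlike Lanczos-FA, our methods use the interval $[\ell,L]$.
\Cref{rem:oblivious} shows that the Lanczos data alone do not suffice for the improved exponent in the $\vec{A}$-norm.

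\subsection{Comparison with past methods and analysis strategies}

Modifying the last entry of the Lanczos matrix is an established idea.
The Radau--Lanczos method \cite{FLSS17} prescribes one eigenvalue.
Averages of Gauss and Gauss--Radau rules \cite{ZDS24} and absorbing terminations \cite{ZD26} have been used to accelerate convergence when the spectrum is dense.
These works do not bound the ratio to the best Krylov approximation.
The means in \eqref{eq:method} come from a standard principle of optimal recovery \cite{MR77}, which is to balance the extreme instances consistent with the data.
The main task is to show that the two Gauss--Radau matrices remain extreme for every $f\in\mathcal{S}$.

The upper bounds in \cref{thm:powers,thm:norms} interpolate $f$ at the Ritz values of a weighted inner product.
The weight $z$ gives the harmonic Ritz values used in \cite{FGS14b}.
For a single resolvent, these iterates are instances of Lanczos-OR \cite{CGMM23}, which builds on \cite{LS06} and is optimal in a norm that depends on the function.
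Our analysis of a fixed weight is the Cauchy--Schwarz argument of \cite{CP26}.
What we add is the choice of weight, which must be matched to an error function that itself depends on the weight.

Our lower bounds use a resisting oracle of the kind familiar from \cite{Cho87,Nem92}.
Those papers, like the recent \cite{DEM26}, bound the number of products needed to reach a given accuracy.
To bound an optimality ratio instead, we need instances that share their moments, are each approximated very well by $\Kry_m$, and have no good common approximation.
As in \cite{CP26}, divided differences supply the weights of the hard instances.

\subsection{Notation}

We write $\Pi_j$ for the polynomials of degree at most $j$, $\|\vec{x}\|_{\vec{M}}^2:=\vec{x}^*\vec{M}\vec{x}$, and $k:=2d+1$.
For a positive function $h$ on $[\ell,L]$, let $\osc(h):=\max h/\min h$.
The spectral measure of $(\vec{A},\vec{b})$ is $\sum_i|\vec{w}_i^*\vec{b}|^2\delta_{\lambda_i}$.
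If it has at most $m$ atoms, then $m$ products determine $f(\vec{A})\vec{b}$, and all of our methods return that vector.
We therefore assume that it has more than $m$ atoms.
Then $\beta>0$ and the eigenvalues of $\vec{T}$ lie in $(\ell,L)$.
For this and other standard facts about Jacobi matrices and orthogonal polynomials, see \cite{GM09}.

Let $f_t(z):=1/(z+t)$.
If $f$ is Stieltjes with measure $\mu$, put $\tilde\mu:=\mu$.
If instead $f(z)/z$ is Stieltjes with measure $\mu$, put $\mathrm{d}\tilde\mu(t):=t\dd\mu(t)$.
Suppose $\Phi$ is a linear map that vanishes on constants and depends only on the values of its argument at finitely many positive points.
Since $z/(z+t)=1-tf_t(z)$, in both cases
\begin{equation}\label{eq:superpose}
\Phi(f)=\pm\int_0^\infty\Phi(f_t)\dd\tilde\mu(t),
\end{equation}
and the integral converges absolutely.
If $\tilde\mu=0$, then $f$ is constant and our methods are exact, so we assume $\tilde\mu\ne0$.

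\section{The upper bounds}
\label{sec:upper}

\subsection{The Euclidean norm and the \texorpdfstring{$\vec{A}$}{A}-norm}

The proof of \cref{thm:upper} has three steps.
We first show that, for a resolvent, the unseen part of $\vec{A}$ affects the best approximation only through one number in $[a_-,a_+]$.
We then derive a bound for all $f\in\mathcal{S}$ in terms of the Lanczos data.
Finally, we maximize that bound over the data.

Fix $\alpha\in\{0,1\}$ and let $\vec{u}:=\vec{T}^{-1}\vec{c}$.
Extend $[\vec{V},\vec{v}_{m+1}]$ to an orthonormal basis of $\CC^n$.
In this basis $\vec{b}=\vec{e}_1$ and
\[
\vec{A}=\begin{bmatrix}\vec{T}&\vec{c}\vec{e}_1^\T\\ \vec{e}_1\vec{c}^\T&\vec{S}+(\vec{c}^\T\vec{u})\vec{e}_1\vec{e}_1^\T\end{bmatrix},
\]
where $\vec{S}$ is the Schur complement of $\vec{T}$.
For a vector $\vec{x}=(\vec{h},\vec{y})$ partitioned in the same way,
\begin{equation}\label{eq:split}
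\|\vec{x}\|_{\vec{A}^\alpha}^2=\|\vec{h}+\alpha(\vec{e}_1^\T\vec{y})\vec{u}\|_{\vec{T}^\alpha}^2+\|\vec{y}\|_{\vec{S}^\alpha}^2 .
\end{equation}
We call $\vec{h}+\alpha(\vec{e}_1^\T\vec{y})\vec{u}$ the \emph{head} of $\vec{x}$, and $\vec{y}$ its \emph{tail}.
By \eqref{eq:split}, the head is the coefficient vector of the best approximation to $\vec{x}$ from $\Kry_m$, and the error of that approximation is $\|\vec{y}\|_{\vec{S}^\alpha}$.
The coefficient vector of $\vec{x}_m^{(\alpha)}$ is the head of $f(\vec{J}(\hat a))\vec{e}_1$.

Let $\theta_i$ be the eigenvalues of $\vec{T}$, and let $\rho_i$ be the squared coordinates of $\vec{u}$ in an orthonormal eigenbasis.
Then $\chi(z)=z+\sum_i\rho_iz\theta_i/(\theta_i-z)$, so
\begin{equation}\label{eq:pivots}
a_-=\ell+\sum_i\frac{\rho_i\ell\theta_i}{\theta_i-\ell},\qquad
a_+=L-\sum_i\frac{\rho_iL\theta_i}{L-\theta_i},\qquad
D(t):=-\chi(-t)=t+\sum_i\frac{\rho_it\theta_i}{\theta_i+t}.
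\end{equation}
For $t\ge0$, we also define
\[
\eta_t:=-\vec{c}^\T(\vec{T}+t\vec{I})^{-1}\vec{e}_1,\qquad
\vec{g}_t:=\alpha\vec{u}-(\vec{T}+t\vec{I})^{-1}\vec{c}
=\begin{cases}-\vec{T}(\vec{T}+t\vec{I})^{-1}\vec{u}&\alpha=0,\\ t(\vec{T}+t\vec{I})^{-1}\vec{u}&\alpha=1.\end{cases}
\]
Cramer's rule gives $(-1)^m\eta_t>0$, and the last expression gives $\vec{g}_t^\T\vec{T}^\alpha\vec{g}_{t'}\ge0$ for all $t,t'\ge0$.

\begin{lemma}\label[lemma]{lem:resolvent}
Suppose the eigenvalues of $\vec{T}$ lie in $(\ell,L)$.
Then the spectrum of $\vec{A}$ lies in $[\ell,L]$ if and only if
\begin{equation}\label{eq:sandwich}
\diag(a_-,\ell,\dots,\ell)\preceq\vec{S}\preceq\diag(a_+,L,\dots,L).
\end{equation}
In that case, for each $t\ge0$ there is $a_t\in[a_-,a_+]$ such that, with $F_t:=\eta_t/(a_t+D(t))$, the head of $f_t(\vec{A})\vec{b}$ is $(\vec{T}+t\vec{I})^{-1}\vec{e}_1+F_t\vec{g}_t$ and its tail $\vec{y}_t$ satisfies
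\[
\vec{e}_1^\T\vec{y}_t=F_t,\qquad \vec{e}_1^\T\vec{S}\vec{y}_t=a_tF_t .
\]
If $\vec{A}=\vec{J}(a)$, then $a_t=a$.
\end{lemma}

\begin{proof}
The Schur complement of $\vec{T}-z\vec{I}$ in $\vec{A}-z\vec{I}$ is $\vec{S}-\diag(\chi(z),z,\dots,z)$.
Taking $z=\ell$ and $z=L$ proves the first claim.

Define $a_t$ by $(a_t+t)^{-1}=\vec{e}_1^\T(\vec{S}+t\vec{I})^{-1}\vec{e}_1$.
Inversion reverses the order of positive definite matrices, so \eqref{eq:sandwich} gives $a_t\in[a_-,a_+]$.
Write $f_t(\vec{A})\vec{b}=(\vec{h}_t,\vec{y}_t)$ and $F:=\vec{e}_1^\T\vec{y}_t$.
The two block rows of the linear system give
\[
\vec{h}_t=(\vec{T}+t\vec{I})^{-1}(\vec{e}_1-F\vec{c}),\qquad
(\vec{S}+t\vec{I})\vec{y}_t=\big(\eta_t-(D(t)-t)F\big)\vec{e}_1 .
\]
By the definition of $a_t$, the scalar multiplying $\vec{e}_1$ in the second equation equals $(a_t+t)F$.
Hence $F=F_t$ and $\vec{e}_1^\T\vec{S}\vec{y}_t=a_tF_t$.
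The first equation gives the head.
\end{proof}

In particular, $0<a_-\le a_+$, and $(\vec{J}(a),\vec{e}_1)$ is admissible exactly when $a\in[a_-,a_+]$.
Put $\Delta:=(a_+-a_-)/2$ if $\alpha=0$, and $\Delta:=\sqrt{a_+}-\sqrt{a_-}$ if $\alpha=1$.
The mean $\hat a$ was chosen so that
\begin{equation}\label{eq:balance}
a_\pm-\hat a=\pm\Delta\,a_\pm^{\alpha/2}.
\end{equation}
The following bound depends only on the Lanczos data and the interval.

\begin{lemma}\label[lemma]{lem:data}
Define
\[
\tau(t):=\frac{\Delta\,\|\vec{g}_t\|_{\vec{T}^\alpha}}{\hat a+D(t)},\qquad \tau_\star:=\sup_{t\ge0}\tau(t).
\]
For every $f\in\mathcal{S}$ and admissible $(\vec{A},\vec{b})$, we have $C_{z^\alpha}(\vec{x}_m^{(\alpha)})\le\sqrt{1+\tau_\star^2}$.
\end{lemma}

\begin{proof}
Let $\vec{y}$ be the tail of $f(\vec{A})\vec{b}$, and let $\vec{r}$ be the difference between the heads of $f(\vec{J}(\hat a))\vec{e}_1$ and $f(\vec{A})\vec{b}$.
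By \eqref{eq:split}, we must show that $\|\vec{r}\|_{\vec{T}^\alpha}\le\tau_\star\|\vec{y}\|_{\vec{S}^\alpha}$.

For $f=f_t$, applying \cref{lem:resolvent} to both matrices shows that the difference of heads is
\begin{equation}\label{eq:heads}
\Big(\frac{\eta_t}{\hat a+D(t)}-F_t\Big)\vec{g}_t=F_t\,(a_t-\hat a)\,\boldsymbol{\xi}_t,
\qquad \boldsymbol{\xi}_t:=\frac{\vec{g}_t}{\hat a+D(t)} .
\end{equation}
For general $f$, let $\mathrm{d}\omega(t):=|F_t|\dd\tilde\mu(t)$.
All $F_t$ have the same sign, so \eqref{eq:superpose} gives
\[
\vec{r}=\pm\int(a_t-\hat a)\boldsymbol{\xi}_t\dd\omega,\qquad
\vec{e}_1^\T\vec{y}=\pm\int\mathrm{d}\omega,\qquad
\vec{e}_1^\T\vec{S}\vec{y}=\pm\int a_t\dd\omega,
\]
with one common sign.
If $a_-=a_+$, then $\vec{r}=\vec{0}$ and we are done.
Otherwise, writing $a_t$ as a convex combination of $a_+$ and $a_-$ splits $\omega$ into positive measures $\omega_++\omega_-$ with
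$a_t\dd\omega=a_+\dd\omega_++a_-\dd\omega_-$.
Let $W_\pm$ be their masses.
By \eqref{eq:balance},
\[
\pm\vec{r}=a_+^{\alpha/2}\int\Delta\boldsymbol{\xi}_t\dd\omega_+-a_-^{\alpha/2}\int\Delta\boldsymbol{\xi}_t\dd\omega_- .
\]
The two integrals have a nonnegative $\vec{T}^\alpha$-inner product, and $\|\Delta\boldsymbol{\xi}_t\|_{\vec{T}^\alpha}=\tau(t)$.
Therefore
\[
\|\vec{r}\|_{\vec{T}^\alpha}^2\le\tau_\star^2\big(a_+^\alpha W_+^2+a_-^\alpha W_-^2\big).
\]

It remains to bound the last factor by $\|\vec{y}\|_{\vec{S}^\alpha}^2$.
For $\alpha=0$, this follows from $|\vec{e}_1^\T\vec{y}|=W_++W_-$.
For $\alpha=1$, let $\vec{G}:=\vec{S}-a_-\vec{e}_1\vec{e}_1^\T$.
By \eqref{eq:sandwich}, $\vec{G}\succeq0$ and $\vec{e}_1^\T\vec{G}\vec{e}_1\le a_+-a_-$.
Since $|\vec{e}_1^\T\vec{G}\vec{y}|=(a_+-a_-)W_+$, the Cauchy--Schwarz inequality for $\vec{G}$ gives $\vec{y}^*\vec{G}\vec{y}\ge(a_+-a_-)W_+^2$.
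Thus
\[
\|\vec{y}\|_{\vec{S}}^2\ge a_-(W_++W_-)^2+(a_+-a_-)W_+^2\ge a_+W_+^2+a_-W_-^2 .\qedhere
\]
\end{proof}

We can now remove the dependence on the data.

\begin{proof}[Proof of \cref{thm:upper}]
Let $B:=\sum_i\rho_i=\|\vec{u}\|_2^2$.
By \cref{lem:data}, it suffices to bound $\tau_\star$.

\emph{The case $\alpha=0$.}
Put $r:=\sqrt{a_+/a_-}\ge1$.
For $\theta>\ell$, the arithmetic--geometric mean inequality gives
\[
\theta+\frac{r^2\ell\theta}{\theta-\ell}=\ell(1+r^2)+(\theta-\ell)+\frac{r^2\ell^2}{\theta-\ell}\ge\ell(1+r)^2 .
\]
Together with \eqref{eq:pivots}, this yields $L=(L-a_+)+r^2a_-\ge\ell(1+r)^2B$.
Since $\|\vec{g}_t\|_2^2\le B$ and $D(t)\ge0$,
\[
\tau_\star\le\frac{r^2-1}{r^2+1}\sqrt{B}\le\frac{r-1}{r^2+1}\,\kappa^{1/2}\le\gamma\kappa^{1/2}.
\]
The last step holds because the fraction is largest at $r=1+\sqrt2$.

\emph{The case $\alpha=1$.}
Now put $r:=\sqrt{1+B}$.
By \eqref{eq:pivots}, $a_+\le L$ and $a_-\ge\ell r^2$.
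As $\tau(0)=0$, we may assume $t>0$.
With $p_i:=\theta_i/(\theta_i+t)$,
\[
\|\vec{g}_t\|_{\vec{T}}^2=t\sum_i\rho_ip_i(1-p_i),\qquad D(t)=t\Big(1+\sum_i\rho_ip_i\Big).
\]
Completing the square shows that $p(1-p)\le\frac{r-1}{r+1}\,p+\frac1{(r+1)^2}$ for all real $p$.
Since $B/(r+1)^2=\frac{r-1}{r+1}$, it follows that $\|\vec{g}_t\|_{\vec{T}}^2\le\frac{r-1}{r+1}D(t)$.
Using $\Delta\le\sqrt{a_+}$ and $\hat a+D(t)\ge2\sqrt{\hat aD(t)}$, we obtain
\[
\tau(t)\le\frac12\Big(\frac{a_+}{a_-}\Big)^{1/4}\sqrt{\frac{r-1}{r+1}}
\le\frac{\kappa^{1/4}}2\sqrt{\frac{r-1}{r(r+1)}}\le\gamma\kappa^{1/4},
\]
where the maximum is again at $r=1+\sqrt2$.
\end{proof}

\subsection{Other norms and extra products}

Let $w\in\Pi_k$ be positive on $[\ell,L]$, and let $\pi_w$ be the monic polynomial of degree $m$ satisfying
\begin{equation}\label{eq:orth}
\vec{b}^*\pi_w(\vec{A})w(\vec{A})p(\vec{A})\vec{b}=0\qquad\text{for all }p\in\Pi_{m-1}.
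\end{equation}
This is an orthogonal polynomial, so its zeros are simple and lie in $(\ell,L)$.
It depends continuously on $w$, and it is determined by the moments $\vec{b}^*\vec{A}^i\vec{b}$ with $i\le2m-1+k=2(m+d)$.
These moments are known after $m+d$ products.
Let $p_w\in\Pi_{m-1}$ interpolate $f$ at the zeros of $\pi_w$, and put $\vec{x}_w:=p_w(\vec{A})\vec{b}\in\Kry_m$.

The interpolation error of $f_t$ is $\pi_w(z)/(\pi_w(-t)(z+t))$.
Hence \eqref{eq:superpose} gives the factorization used in \cite{FGS14a,CP26}:
\[
f-p_w=\pm\pi_w\varsigma_w,\qquad
\varsigma_w(z):=\int_0^\infty\frac{\mathrm{d}\mu_w(t)}{z+t}>0,\qquad
\mathrm{d}\mu_w(t):=\frac{\mathrm{d}\tilde\mu(t)}{|\pi_w(-t)|}.
\]
Because $|\pi_w(-t)|\ge(\ell+t)^m$, dominated convergence shows that $\int\varphi\dd\mu_w$ is continuous in $w$ whenever $\varphi$ is measurable and $(1+t)\varphi(t)$ is bounded.
The next lemma is a weighted form of \cite[Theorem 5]{CP26}, and it has the same proof.

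\begin{lemma}\label[lemma]{lem:weighted}
With $h_w:=\nu\varsigma_w/w$, we have $C_\nu(\vec{x}_w)\le\psi(\osc(h_w))$.
\end{lemma}

\begin{proof}
Let $\vec{r}:=f(\vec{A})\vec{b}-\vec{x}_w$ and $R:=\osc(h_w)$.
Let $\hat h$ be the harmonic mean of $\min h_w$ and $\max h_w$, so that $|1-\hat h/h_w|\le(R-1)/(R+1)$.
For $\vec{v}\in\Kry_m$, \eqref{eq:orth} says that $\vec{r}^*\nu(\vec{A})h_w(\vec{A})^{-1}\vec{v}=0$.
Hence
\[
|\vec{r}^*\nu(\vec{A})\vec{v}|=\big|\vec{r}^*\nu(\vec{A})\big(\vec{I}-\hat h\,h_w(\vec{A})^{-1}\big)\vec{v}\big|\le\frac{R-1}{R+1}\|\vec{r}\|_\nu\|\vec{v}\|_\nu .
\]
The distance from $\vec{r}$ to $\Kry_m$, which is the optimal error, is therefore at least
$\big(1-(\frac{R-1}{R+1})^2\big)^{1/2}\|\vec{r}\|_\nu=\|\vec{r}\|_\nu/\psi(R)$.
\end{proof}

After $m+d$ products, an algorithm knows $h_w$ for every $w$.
So it is enough to show that some $w$ makes $\osc(h_w)$ small.
For $\nu(z)=z^\alpha$, finding such a weight takes at most one scalar equation.

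\begin{proof}[Proof of the upper bound in \cref{thm:powers}]
For $j=1,\dots,k$, consider the segment of weights $w(z)=z^{j-1}(1-s+sz)$, $0\le s\le1$.
These segments join into a continuous path from $w=1$ to $w=z^k$.
For $x\in[0,1]$, put $\phi_w(x):=\log_\kappa h_w(\ell\kappa^x)$, and let $U:=\max\phi_w-\min\phi_w$.
Then $\osc(h_w)=\kappa^U$, so by \cref{lem:weighted} we need a weight with $U\le E_d(\alpha)$.

Since $\varsigma_w(z)$ is nonincreasing and $z\varsigma_w(z)$ is nondecreasing, $z\varsigma_w'/\varsigma_w\in[-1,0]$.
Therefore
\begin{equation}\label{eq:slopes}
\alpha-1-\frac{zw'(z)}{w(z)}\le\phi_w'(x)\le\alpha-\frac{zw'(z)}{w(z)},\qquad z=\ell\kappa^x .
\end{equation}
The difference $\phi_w(1)-\phi_w(0)$ is continuous along the path, so one of three cases occurs.

\emph{The difference is always negative.}
Take $w=1$.
The total descent of $\phi_w$ exceeds its total ascent, so it bounds $U$.
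By \eqref{eq:slopes}, the total descent is at most $1-\alpha$.

\emph{The difference is always positive.}
Take $w=z^k$.
Now the total ascent bounds $U$, and by \eqref{eq:slopes} it is at most $\alpha-k$.

\emph{The difference vanishes at some $w$.}
Suppose $w$ lies on segment $j$, and let $\delta:=\alpha-j$.
Then $zw'/w\in[j-1,j]$, so $\phi_w'\in[\delta-1,\delta+1]$.
If $|\delta|\ge1$, then $\phi_w$ is monotone and $U=0$.
Otherwise, identify the endpoints of $[0,1]$ to form a circle of length one.
The arc running forward from a minimizer of $\phi_w$ to a maximizer has length at least $U/(1+\delta)$.
The complementary arc has length at least $U/(1-\delta)$.
Adding the two gives $U\le(1-\delta^2)/2$.
\end{proof}

For \cref{thm:norms}, we replace the intermediate value theorem by Brouwer's fixed point theorem.

\begin{proof}[Proof of the upper bound in \cref{thm:norms}]
The map $t\mapsto\kappa_t:=(L+t)/(\ell+t)$ is a bijection from $[0,\infty)$ onto $(1,\kappa]$.
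Put $R:=\kappa^{1/(2k+2)}=\kappa^{1/(4d+4)}$, and define $t_0,\dots,t_k$ and $\nu_\star$ by
\[
\kappa_{t_j}=R^{2j+1},\qquad \nu_\star(z):=\prod_{j=0}^k(z+t_j).
\]
The intervals $I_j:=\{t:R^{2j}<\kappa_t\le R^{2j+2}\}$ partition $[0,\infty)$.
For $t\in I_j$, the function $z\mapsto(z+t_j)/(z+t)$ is monotone, and the ratio of its endpoint values is $\kappa_{t_j}/\kappa_t\in[R^{-1},R]$.
Let $\varphi(t)$ be its minimum on $[\ell,L]$, and put $b_j(w):=\int_{I_j}\varphi\dd\mu_w$.
Then, on $[\ell,L]$,
\begin{equation}\label{eq:poles}
\sum_{j=0}^k\frac{b_j(w)}{z+t_j}\le\varsigma_w(z)\le R\sum_{j=0}^k\frac{b_j(w)}{z+t_j}.
\end{equation}

For a probability vector $\vec{s}=(s_0,\dots,s_k)$, let $w_{\vec{s}}(z):=\sum_js_j\nu_\star(z)/(z+t_j)$.
This polynomial lies in $\Pi_k$ and is positive on $[\ell,L]$.
The numbers $b_j(w_{\vec{s}})$ are nonnegative, not all zero, and continuous in $\vec{s}$.
Dividing them by their sum gives a continuous map of the simplex into itself, which has a fixed point $\vec{s}$.
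For $w=w_{\vec{s}}$, the left side of \eqref{eq:poles} is a constant multiple of $w/\nu_\star$.
Thus $\osc(h_w)\le R$, and \cref{lem:weighted} applies.
\end{proof}

\section{The lower bounds}
\label{sec:lower}

Each lower bound uses several instances whose spectral measures have the same low-order moments.
The first lemma shows that, on such a family, an algorithm must in effect commit to a single polynomial.

\begin{lemma}\label[lemma]{lem:oracle}
Let $\sigma_1,\dots,\sigma_N$ be finitely supported positive measures on $[\ell,L]$, each with more than $q$ atoms, that have the same moments of degrees $0,\dots,2q$.
Suppose that, for a given $f$ and $\nu$, some $q$-product algorithm has optimality ratio at most $C$ on every admissible pair.
Then there is one $p\in\Pi_q$ such that
\[
\int|f-p|^2\nu\dd\sigma_i\le C^2\min_{\tilde p\in\Pi_{m-1}}\int|f-\tilde p|^2\nu\dd\sigma_i,\qquad i=1,\dots,N.
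\]
\end{lemma}

\begin{proof}
Normalize the measures to have mass one.
Let $\vec{J}_i$ be the Jacobi matrix of $\sigma_i$, enlarged to a common size $s$ by a direct sum with a nonempty block $L\vec{I}$.
The first $q$ columns of $\vec{J}_i$ are determined by the common moments, so they do not depend on $i$.

Take $n=s+q+1$ and any unit vector $\vec{b}=\vec{v}_1$, and run the algorithm.
When it makes its $j$-th query $\vec{z}_j$, choose a unit vector $\vec{v}_{j+1}$ orthogonal to $\vec{v}_1,\dots,\vec{v}_j,\vec{z}_1,\dots,\vec{z}_j$, and answer
\[
\ell\vec{z}_j+[\vec{v}_1,\dots,\vec{v}_{j+1}]\,(\vec{J}_1-\ell\vec{I})_{1:j+1,\,1:j}\,[\vec{v}_1,\dots,\vec{v}_j]^*\vec{z}_j .
\]
After it returns $\vec{x}$, complete $\vec{U}=[\vec{v}_1,\dots,\vec{v}_s]$ to have orthonormal columns, taking the new columns orthogonal to $\vec{x}$ and to every query.
Then all answers agree with each of the matrices
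\[
\vec{A}_i:=\ell\vec{I}+\vec{U}(\vec{J}_i-\ell\vec{I})\vec{U}^*,
\]
so the algorithm returns $\vec{x}$ on each of them.
The extreme eigenvalues of $\vec{A}_i$ are $\ell$ and $L$, and the spectral measure of $(\vec{A}_i,\vec{b})$ is $\sigma_i$.

The vectors $\vec{e}_1,\vec{J}_i\vec{e}_1,\dots,\vec{J}_i^q\vec{e}_1$ do not depend on $i$, and they span the first $q+1$ coordinates.
Hence $\vec{U}^*\vec{x}=p(\vec{J}_i)\vec{e}_1$ for one $p\in\Pi_q$ and all $i$.
Since the range of $\vec{U}$ is invariant under $\vec{A}_i$, projecting onto it does not increase the $\nu$-norm.
Thus $\|f(\vec{A}_i)\vec{b}-\vec{x}\|_\nu^2\ge\int|f-p|^2\nu\dd\sigma_i$, which proves the claim.
\end{proof}

\subsection{The Euclidean norm and the \texorpdfstring{$\vec{A}$}{A}-norm}

For these two norms, the Gauss--Radau matrices are the only instances we need.

\begin{lemma}\label[lemma]{lem:twopoint}
Let $\alpha\in\{0,1\}$, $f=f_t$, and $\vec{x}\in\CC^{m+1}$.
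On at least one of the pairs $(\vec{J}(a_\pm),\vec{e}_1)$, we have $C_{z^\alpha}(\vec{x})\ge\tau(t)$.
If the last entry of $\vec{x}$ is zero, the bound improves to $\sqrt{1+\tau(t)^2}$.
\end{lemma}

\begin{proof}
By \cref{lem:resolvent}, the optimal errors are $\varepsilon_\pm:=a_\pm^{\alpha/2}|\eta_t|/(a_\pm+D(t))$.
By \eqref{eq:balance} and \eqref{eq:heads}, the heads of $f_t(\vec{J}(a_\pm))\vec{e}_1$ lie at $\vec{T}^\alpha$-distances $\tau(t)\varepsilon_\pm$ from the head of $f_t(\vec{J}(\hat a))\vec{e}_1$, in opposite directions.
They are therefore at distance $\tau(t)(\varepsilon_++\varepsilon_-)$ from each other.
The head of $\vec{x}$ is the same for both matrices, so for one sign it is at distance at least $\tau(t)\varepsilon_\pm$ from the correct head.
Both claims now follow from \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
The pairs $(\vec{J}(a_\pm),\vec{e}_1)$ are admissible and produce the data $(\vec{T},\beta)$.
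By \cref{lem:twopoint}, every rule in part 1 has worst-case ratio at least $\sqrt{1+\tau_\star^2}$.
By \cref{lem:data}, $\vec{x}_m^{(\alpha)}$ attains this value.

The upper bounds in part 2 follow from \cref{thm:upper}.
For the lower bounds, take any Jacobi matrix $\vec{T}$ with spectrum in $(\ell,L)$ and any $\beta>0$ such that $a_-\le a_+$.
For $p\in\Pi_m$, the vector $p(\vec{J}(a))\vec{e}_1$ does not depend on $a$.
In particular, the spectral measures of $(\vec{J}(a_\pm),\vec{e}_1)$ share their moments through degree $2m$.
\Cref{lem:oracle,lem:twopoint} then give $C^\star_{m,0}(z^\alpha)\ge\tau(t)$ for every $t\ge0$.

Now let $\vec{T}$ have diagonal entries $\theta\in(\ell,L)$ and off-diagonal entries $\epsilon$, and let $\beta=\theta\sqrt B$ with $B>0$.
As $\epsilon\to0$, the quantities $a_\pm$, $D(t)$ and $\|\vec{g}_t\|_{\vec{T}^\alpha}$ converge to their values for $m=1$, $\theta_1=\theta$, $\rho_1=B$.
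We may therefore use those values for every $m$, provided that they satisfy $a_-<a_+$.
Let $r:=1+\sqrt2$.

For $\alpha=0$, take $\theta=(1+r)\ell$, $B=\kappa/(1+r)^2$ and $t=0$.
As $\kappa\to\infty$, \eqref{eq:pivots} gives $a_-\sim L/(r(1+r))$ and $a_+\sim Lr/(1+r)$.
Hence
\[
\tau(0)\sim\frac{r^2-1}{r^2+1}\cdot\frac{\kappa^{1/2}}{1+r}=\gamma\kappa^{1/2}.
\]
For $\alpha=1$, take $t=\sqrt{\ell L}$, $\theta=t/r$ and $B=r^2-1$.
Then $a_-\sim\ell r^2$, $a_+\sim L$ and $\hat a\sim rt$, while $D(t)=rt$ and $\|\vec{g}_t\|_{\vec{T}}^2=rt\,\frac{r-1}{r+1}$.
Hence
\[
\tau(t)\sim\frac12\sqrt{\frac{L}{t}\cdot\frac{r-1}{r(r+1)}}=\gamma\kappa^{1/4}.\qedhere
\]
\end{proof}

\begin{remark}\label[remark]{rem:oblivious}
The computation in \cref{lem:twopoint} holds for any two pivots $0<a_-\le a_+$.
Fix $(\vec{T},\beta)$ and $\alpha=1$, and take the pivots $\epsilon$ and $1/\epsilon$.
Then $\hat a=1$, so $\tau(1)$ is a fixed positive multiple of $\epsilon^{-1/2}-\epsilon^{1/2}$.
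Both $\vec{J}(\epsilon)$ and $\vec{J}(1/\epsilon)$ have condition number $O(1/\epsilon)$, since $\vec{J}(a)$ is congruent to $\diag(\vec{T},a)$ through a fixed matrix.
So any rule that returns $\vec{V}\vec{h}$, with $\vec{h}$ determined by $f,\vec{T},\beta$ alone, has a worst-case $\vec{A}$-norm ratio of order at least the square root of the condition number, just as Lanczos-FA does.
\end{remark}

\subsection{Other norms and extra products}

The remaining hard instances have one eigenvalue of size about $t$ that carries much of the weight in the $\nu$-norm.
The best approximation nearly interpolates $f$ there.
We move this eigenvalue among $d+3$ positions, and conceal the move by adjusting the weights of $2d+2$ fixed eigenvalues at smaller and larger scales.

To obtain constants that do not depend on $\nu$, we summarize $\nu$ at each scale by a median.
For $s\in[\ell,L/2]$, let
\[
G(s):=\Big\{s\Big(1+\frac{i}{4d+6}\Big):i=0,\dots,4d+4\Big\}\subset[s,2s),
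\]
and let $\bar\nu(s)$ be the median of $\nu$ on $G(s)$.
At least $2d+3$ points of $G(s)$ satisfy $\nu\ge\bar\nu(s)$, and at least $2d+3$ satisfy $\nu\le\bar\nu(s)$.

\begin{lemma}\label[lemma]{lem:scales}
Let $0\le j\le k+1$ be an integer, and let $s_-,t,s_+\in[\ell,L/2]$ satisfy $2s_-\le t$ and $2t\le s_+$.
Then, for every $m\ge1$,
\[
C^\star_{m,d}(\nu)^2\ge c_d\min\Big\{\frac{\bar\nu(t)}{\bar\nu(s_-)}\Big(\frac{t}{s_-}\Big)^{1-j},\ \frac{\bar\nu(t)}{\bar\nu(s_+)}\Big(\frac{s_+}{t}\Big)^{1+j}\Big\}.
\]
If $j=0$, then $s_-$ and the first term are omitted.
If $j=k+1$, then $s_+$ and the second term are omitted.
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ and $\asymp$ hide constants that depend only on $d$.
Choose a set $\mathcal{X}$ of $d+3$ points of $G(t)$ at which $\nu\ge\bar\nu(t)$.
Let $\mathcal{Y}$ consist of $j$ points of $G(s_-)$ at which $\nu\le\bar\nu(s_-)$, and $k+1-j$ points of $G(s_+)$ at which $\nu\le\bar\nu(s_+)$.
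Distinct points $z,z'$ of $\mathcal{X}\cup\mathcal{Y}$ satisfy $|z-z'|\asymp z+z'$.
Define
\[
Q(z):=\prod_{y\in\mathcal{Y}}(z-y),\qquad H(z):=\frac{z\,\nu(z)}{(z+t)^2\prod_{y\in\mathcal{Y}}(z+y)}.
\]
For $x\in\mathcal{X}$ and $y\in\mathcal{Y}$,
\begin{equation}\label{eq:H}
H(x)\asymp\frac{\nu(x)}{t\,|Q(x)|},\qquad H(y)\asymp\frac{\nu(y)}{(y+t)^2|Q'(y)|}.
\end{equation}
Moreover, $H(x)/H(y)\asymp\frac{\nu(x)}{\nu(y)}(t/s_-)^{1-j}$ if $y\in G(s_-)$, and $H(x)/H(y)\asymp\frac{\nu(x)}{\nu(y)}(s_+/t)^{1+j}$ if $y\in G(s_+)$.
Let $q:=m+d$, and suppose a $q$-product algorithm has worst-case ratio $C<\infty$ for $f=f_t$.
It suffices to show that
\begin{equation}\label{eq:goal}
C^2\gtrsim\frac{\min_{\mathcal{X}}H}{\max_{\mathcal{Y}}H}.
\end{equation}

\emph{Step 1: Measures with equal moments.}
Fix distinct points $\zeta_1,\dots,\zeta_{m-1}$ of $(\ell,L)$ outside $\mathcal{X}\cup\mathcal{Y}$, and let $P(z):=\prod_i(z-\zeta_i)$.
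For small $\epsilon>0$, the polynomial $\Omega(z):=Q(z)P(z)P(z-\epsilon)$ has $2q$ simple zeros.
Call this set of zeros $\mathcal{Z}$.
No point of $\mathcal{Y}$ lies in $[t,2t)$, so for small $\epsilon$ the polynomial $\Omega$ has one sign $\vartheta\in\{\pm1\}$ on $\mathcal{X}$.
For $x\in\mathcal{X}$ and $y\in\mathcal{Z}$, put
\[
v_y(x):=\frac1{\Omega'(y)}\Big(\frac1{y-x}-\frac1{y+t}\Big)=\frac{x+t}{\Omega'(y)(y-x)(y+t)},\qquad M_y:=2\max_{x\in\mathcal{X}}|v_y(x)|,
\]
and define
\[
\sigma_x:=\frac{\delta_x}{|\Omega(x)|}+\sum_{y\in\mathcal{Z}}\big(M_y+\vartheta\,v_y(x)\big)\delta_y .
\]
The weight at $y$ lies in $[M_y/2,3M_y/2]$, so $\sigma_x$ is a positive measure with $2q+1$ atoms.
For $p\in\Pi_{2q}$, the divided difference
\[
\frac{p(x)}{\Omega(x)}+\sum_{y\in\mathcal{Z}}\frac{p(y)}{\Omega'(y)(y-x)}
\]
is the coefficient of $z^{2q}$ in $p$.
Hence $\int p\dd\sigma_x$ does not depend on $x$.

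\emph{Step 2: The optimal errors.}
Interpolating $f_t$ at the $m$ points $\zeta_1,\dots,\zeta_{m-1},x$ gives an error of modulus
\[
\frac{|P(z)|\,|z-x|}{|P(-t)|\,(x+t)(z+t)}.
\]
As $\epsilon\to0$, the weights at $\zeta_i$ and $\zeta_i+\epsilon$ have exact order $1/\epsilon$.
The error is zero at $\zeta_i$ and $O(\epsilon)$ at $\zeta_i+\epsilon$, so these points contribute $O(\epsilon)$ to its squared norm.
At $y\in\mathcal{Y}$, the error is $\asymp|P(y)|/(t|P(-t)|)$, and for small $\epsilon$
\[
M_y\asymp\frac{t}{P(y)^2\,|Q'(y)|\,(y+t)^2}.
\]
By \eqref{eq:H}, for all sufficiently small $\epsilon$ and all $x\in\mathcal{X}$,
\[
\min_{\tilde p\in\Pi_{m-1}}\int|f_t-\tilde p|^2\nu\dd\sigma_x\lesssim\mathcal{E}^2,\qquad
\mathcal{E}^2:=\frac{\max_{\mathcal{Y}}H}{t\,P(-t)^2}.
\]

\emph{Step 3: No common approximation.}
\Cref{lem:oracle} gives $p\in\Pi_q$, depending on $\epsilon$, such that $e:=f_t-p$ satisfies $\int|e|^2\nu\dd\sigma_x\lesssim C^2\mathcal{E}^2$ for all $x\in\mathcal{X}$.
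The atoms at $\zeta_i$ force $e(\zeta_i)\to0$ as $\epsilon\to0$.
The atom at $x$, together with \eqref{eq:H}, gives for small $\epsilon$
\[
\frac{|e(x)|}{|P(x)|}\lesssim\frac{C\,\mathcal{E}}{\sqrt{t\,H(x)}}.
\]
Take the divided difference of $e$ on the $q+2$ points $\{\zeta_1,\dots,\zeta_{m-1}\}\cup\mathcal{X}$.
It annihilates $p$, and its value on $f_t$ is $\pm\prod(z+t)^{-1}$, where the product runs over these points.
Therefore
\[
\frac1{|P(-t)|\prod_{x\in\mathcal{X}}(x+t)}\le o(1)+\sum_{x\in\mathcal{X}}\frac{|e(x)|}{|P(x)|\prod_{x'\in\mathcal{X}\setminus\{x\}}|x-x'|}.
\]
Letting $\epsilon\to0$, we obtain
\[
\frac1{|P(-t)|\,t^{d+3}}\lesssim\frac{C\,\mathcal{E}}{t^{d+2}\sqrt{t\min_{\mathcal{X}}H}}
=\frac{C}{|P(-t)|\,t^{d+3}}\sqrt{\frac{\max_{\mathcal{Y}}H}{\min_{\mathcal{X}}H}},
\]
which is \eqref{eq:goal}.
\end{proof}

It remains to choose the scales.

\begin{proof}[Proof of the lower bound in \cref{thm:powers}]
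For $\nu(z)=z^\alpha$, the median $\bar\nu(s)$ is a constant multiple of $s^\alpha$.
Put $K:=\kappa/2\ge16$, and apply \cref{lem:scales} with $s_-=\ell$ and $s_+=L/2$ whenever these scales are present.
The choice $j=0$, $t=\ell$ gives $C^\star_{m,d}(z^\alpha)^2\ge c_dK^{1-\alpha}$.
The choice $j=k+1$, $t=L/2$ gives the lower bound $c_dK^{\alpha-k}$.

If $\alpha\notin[\frac12,k+\frac12]$, one of these two exponents exceeds $1/2$ and equals $E_d(\alpha)$.
Otherwise, let $j\in\{1,\dots,k\}$ be nearest to $\alpha$, so that $\delta:=\alpha-j$ satisfies $|\delta|\le1/2$.
Take $t=\ell K^{(1-\delta)/2}$.
Both $t/s_-$ and $s_+/t$ are at least $K^{1/4}\ge2$, and the two terms in \cref{lem:scales} are
\[
(t/s_-)^{1+\delta}=(s_+/t)^{1-\delta}=K^{(1-\delta^2)/2}.
\]
The largest of the three exponents is $E_d(\alpha)$.
\end{proof}

\begin{proof}[Proof of the lower bound in \cref{thm:norms}]
Let $\Lambda:=(\kappa/2)^{1/(k+1)}\ge2$, and let $s_i:=\ell\Lambda^i$ for $i=0,\dots,k+1$.
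Let $j$ be the largest $i\in\{1,\dots,k+1\}$ such that
\[
\bar\nu(s_i)\ge\Lambda^{i-1/2}\,\bar\nu(s_{i-1}),
\]
or $j=0$ if there is no such $i$.
Apply \cref{lem:scales} with $t=s_j$ and $s_\pm=s_{j\pm1}$.
If $j\ge1$, the first term is at least $\Lambda^{j-1/2}\Lambda^{1-j}=\Lambda^{1/2}$.
If $j\le k$, the inequality fails at $i=j+1$, so the second term is at least $\Lambda^{-j-1/2}\Lambda^{1+j}=\Lambda^{1/2}$.
Thus $C^\star_{m,d}(\nu)^2\ge c_d\,(\kappa/2)^{1/(4d+4)}$, which gives the claim after adjusting $c_d$.
\end{proof}

\section*{AI statement}

This paper, including its proofs, was written by an AI system.

\end{document}
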